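# A Short Proof and a Correction of the Optimal Coefficient Formula for Multimodal Dependency Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

When samples are scarce, the joint distribution of two modalities and a label can be estimated by mixing the empirical distribution with its conditionally independent counterpart. The main theorem of *A Mathematical Framework for Characterizing Dependency Structures in Multimodal* gives the expected $\chi^2$ loss of this mixture and the best mixing coefficient. We give a short, self-contained derivation that is exact at every sample size. It writes the mixture as a sample mean plus an uncorrelated remainder, after which the leading terms are four one-line sums. The derivation also shows that the printed variance constant is incorrect. We prove the theorem with the correct constant and explicit remainders, and confirm the correction on an independently solved example.

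## 1 Introduction

Treating modalities as independent given the label can reduce the variance of an estimator, at the price of bias. The paper named in the abstract, which we call the *source paper*, quantifies this trade-off in its Theorem 3. That theorem expresses the testing loss as a quadratic in the mixing coefficient, through two quantities $C$ and $V$, and identifies its minimizer.

The work lies in evaluating $C$ and $V$. The structured estimator is a product of two dependent sample means. A direct expansion of the loss therefore involves third and fourth moments of counts, with five and fifteen patterns of coinciding sample indices.

We avoid that expansion by centering the two factors before multiplying them, following Hoeffding (1948). The estimator becomes a sample mean plus an off-diagonal term that is uncorrelated with every sample mean. Only covariances of functions of one observation remain. Our contributions are as follows:

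- We derive the exact loss for all finite alphabets, all positive distributions and all sample sizes. The proof uses no outside result and no asymptotic expansion.
- We recover the source paper's quadratic and its expression for $C$, and correct its expression for $V$. With an $O(1/n)$ remainder, the printed expression is false.
- We show that the printed ratio for the optimal coefficient must in general be projected onto $[0,1]$. The projection is unnecessary for large samples when each modality takes at least two values.

The complete proof is in Appendix A.

## 2 Problem Formulation and Analysis

This section fixes the model, states the theorem and compares it with the printed version.

**Notation:** The modalities $X_1,X_2$ and the label $Y$ take values in alphabets of sizes $r,s,m$. Their joint distribution $P$ is positive on every cell $(x_1,x_2,y)$. We regard

$$\pi=P_Y(y),\qquad u=P_{X_1|Y}(x_1|y),\qquad v=P_{X_2|Y}(x_2|y),\qquad M=\pi uv$$

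as functions of the cell. Thus $M$ is the Markov-structured distribution $P^{(\mathrm M)}_{X_1X_2Y}$. An unindexed sum runs over all cells, and asymptotic statements are for fixed $P$.

Given $n$ i.i.d. samples with empirical distribution $\hat P$, set

$$\hat M=\frac{\hat P_{X_1Y}\,\hat P_{X_2Y}}{P_Y},\qquad \tilde P=(1-\alpha)\hat P+\alpha\hat M. \tag{1}$$

Here $\hat M$ is $\hat P_{X_1|Y}\hat P_{X_2|Y}\hat P_Y=\hat P_{X_1Y}\hat P_{X_2Y}/\hat P_Y$ after the source paper's substitution of $P_Y$ for $\hat P_Y$. It need not have total mass one. This reading of the assumption $\hat P_Y=P_Y$ reproduces the printed constant term and the printed $C$. Remark 5 treats the alternative of conditioning on that event.

### 2.1 Optimal Combination Coefficient

**Definition 1.** *For a positive distribution $\mu$ and a function $\nu$ on the same finite set, $\chi^2(\mu,\nu)=\sum_z(\mu(z)-\nu(z))^2/\mu(z)$. The departure of $P$ from conditional independence is measured by*

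$$D=\chi^2(P,M),\qquad S=\sum_{x_2,y}\chi^2(P_{X_1|X_2Y},P_{X_1|Y})+\sum_{x_1,y}\chi^2(P_{X_2|X_1Y},P_{X_2|Y}).$$

**Definition 2.** *The testing loss is $\mathcal L(\alpha)=\mathbb E\,\chi^2(P,\tilde P)$, and $\alpha^*$ is a minimizer of $\mathcal L$ on $[0,1]$.*

**Theorem 3.** *For every $n\ge1$,*

$$\mathcal L(\alpha)=\Big(\frac Cn+\frac Vn+D\Big)\alpha^2-\frac{2C}{n}\,\alpha+\frac{rsm-1}{n}, \tag{2}$$

*where*

$$C=m(rs-r-s)+1+a_n, \tag{3}$$

$$V=-6D+S+2m-2+b_n, \tag{4}$$

*and $a_n,b_n=O(1/n)$ are given exactly by (10). If the coefficient of $\alpha^2$ vanishes, the loss is constant. Otherwise $\alpha^*$ is the point of $[0,1]$ nearest to*

$$\alpha_0=\frac{C/n}{D+C/n+V/n}. \tag{5}$$

*If $r,s\ge2$, then $\alpha^*=\alpha_0$ for all sufficiently large $n$.*

Substituting (5) into (2) gives the gain over the empirical distribution.

**Corollary 4.** *Whenever $\alpha_0\in[0,1]$,*

$$\mathcal L(0)-\mathcal L(\alpha^*)=\frac1n\cdot\frac{C^2}{C+V+nD}.$$

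Formulas (2), (3) and (5) agree with the source paper. In place of (4), its equation (8) reads

$$V=-6D+2S+m(r+s)-2+b_n.$$

The leading part of this expression exceeds that of (4) by $S+m(r+s-2)$, which is positive unless $r=s=1$. Since (2) determines $C$ and $V$ uniquely, the printed expression cannot hold with $b_n=O(1/n)$.

The source paper also describes its remainders as tending to constants. If only that weaker property is intended, its formula follows from ours by subtracting $S+m(r+s-2)$ from our $b_n$.

Two cases show the effect of the correction. Let $r,s\ge2$ and $d=(r-1)(s-1)$.

*Case 1:* If $X_1-Y-X_2$ is a Markov chain, then $D=S=0$ and

$$\alpha^*\longrightarrow 1-\frac{2(m-1)}{md+m-1}.$$

The gap from $1$ is less than $2/d$. The printed formula predicts a gap of about $1/r+1/s$.

*Case 2:* If $D>0$, then $n\alpha^*\to(md-m+1)/D$. The source paper's conclusion that the coefficient decays as $1/n$ is unaffected.

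**Remark 5.** Suppose instead that the sample is conditioned to contain exactly $nP_Y(y)$ observations of each label $y$. The loss is then $\sum_yP_Y(y)\mathcal L_y(\alpha)$, where $\mathcal L_y$ is the one-label loss for $P_{X_1X_2|Y=y}$ with $nP_Y(y)$ samples. Applying Theorem 3 to each term gives (2) with constant term $m(rs-1)/n$ and

$$C=m(r-1)(s-1)+O(1/n),\qquad V=S-6\sum_yD_y+O(1/n),$$

where $D_y$ is the value of $D$ within class $y$. This reading does not give the printed formulas either.

## 3 Exact Examples

In this section we solve two examples without using Theorem 3. They show that both changes to the printed statement are necessary.

### 3.1 The Variance Constant

Take $m=1$, so that $\hat P_Y=P_Y$ holds automatically, and let $(X_1,X_2)=(\xi,\eta)$ be uniform on $\{\pm1\}^2$. With bars denoting sample means,

$$4(\tilde P-P)=x_1\bar\xi+x_2\bar\eta+x_1x_2\big((1-\alpha)\overline{\xi\eta}+\alpha\,\bar\xi\,\bar\eta\big).$$

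The divergence is the sum of the squares of the three coefficients. Each of $\bar\xi$, $\bar\eta$ and $\overline{\xi\eta}$ has second moment $1/n$, and $\mathbb E[\overline{\xi\eta}\cdot\bar\xi\cdot\bar\eta]=\mathbb E[\bar\xi^2\bar\eta^2]=1/n^2$. Hence

$$\mathcal L(\alpha)=\frac2n+\frac1{n^2}+\frac{n-1}{n^2}(1-\alpha)^2.$$

So $C=1-1/n$, $V=0$ and $\alpha^*=1$ for all $n\ge2$, in agreement with Theorem 3. The printed theorem gives $V\to2$ and $\alpha^*\to1/3$.

### 3.2 The Constraint on the Coefficient

Take $P$ uniform, $r=s=m=2$ and $n=1$. Then $\hat P$ is a point mass and $\hat M=2\hat P$, so

$$\mathcal L(\alpha)=8(1+\alpha)^2-2(1+\alpha)+1=8\alpha^2+14\alpha+7.$$

Here $C=-7$, $V=15$ and $\alpha_0=-7/8$, whereas $\alpha^*=0$.

## 4 Related Work

Earlier work bears on both the estimator and the method of proof.

**Combining Distribution Estimators.** The problem, the form of (2) and (5), Corollary 4 and the leading part of $C$ come from the source paper. Tong et al. (2021) study optimal linear combinations of models in transfer learning. Shrinking a contingency table toward a simpler one is classical (Fienberg & Holland, 1973; Bishop et al., 1975, Chapter 12). Olkin & Sobel (1979) study multinomial estimation under the same loss.

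**Products of Sample Means.** Goodman (1960) obtains exact variances of products by centering the factors. Our splitting is an instance of the projection method of Hoeffding (1948). Kuntz et al. (2021) use Hoeffding's decomposition for products of empirical marginals when the target is a product distribution. We apply this known device to dependent modalities, where it also gives the covariance with the empirical joint distribution.

## 5 Discussion

Apart from an uncorrelated term of mean square $O(n^{-2})$, the combined estimator is an ordinary sample mean. Theorem 3 is the bias–variance formula for that mean, with the contribution of the extra term added exactly.

**Limitations and Future Work.** The source paper defers its proof and its expressions for $a_n,b_n$ to a supplement that was not available to us, and we know of no other proof. Our comparison of methods is therefore with the direct moment expansion, and our correction concerns the statement in the main text. We do not treat the source paper's feature-based extension to $k$ modalities, where the decomposition has further orthogonal terms.

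## References

*A Mathematical Framework for Characterizing Dependency Structures in Multimodal.* Manuscript; authors not named in the copy consulted. (The source paper.)

Y. M. M. Bishop, S. E. Fienberg and P. W. Holland. *Discrete Multivariate Analysis: Theory and Practice.* MIT Press, 1975.

S. E. Fienberg and P. W. Holland. Simultaneous estimation of multinomial cell probabilities. *J. Amer. Statist. Assoc.*, 68:683–691, 1973.

L. A. Goodman. On the exact variance of products. *J. Amer. Statist. Assoc.*, 55:708–713, 1960.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

J. Kuntz, F. R. Crucinio and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. arXiv:2102.11575, 2021.

I. Olkin and M. Sobel. Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions. *Ann. Statist.*, 7:284–290, 1979.

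X. Tong, X. Xu, S.-L. Huang and L. Zheng. A mathematical framework for quantifying transferability in multi-source transfer learning. *NeurIPS*, 2021.

## Appendix A: Proof of Theorem 3

For functions $f,g$ of the cell, and random functions $F,G$ of the cell, write

$$\langle f,g\rangle=\sum\frac{fg}{P},\qquad \|f\|^2=\langle f,f\rangle,\qquad [F,G]=\sum\frac{\operatorname{Cov}(F,G)}{P}.$$

For one observation, let $A=\mathbb 1\{X_1=x_1,Y=y\}$ and $B=\mathbb 1\{X_2=x_2,Y=y\}$, whose means are $\pi u$ and $\pi v$. Put

$$I=AB,\qquad L=vA+uB,\qquad Q=\frac{(A-\pi u)(B-\pi v)}{\pi}.$$

These have means $P$, $2M$ and $q:=P/\pi-M$. A bar denotes the average over the $n$ observations, so $\hat P=\bar I$ and $\hat M=\bar A\,\bar B/\pi$.

**Step 1: Split the estimator.** We have $\hat M=\bar L-M+(\bar A-\pi u)(\bar B-\pi v)/\pi$. Separating the diagonal of the last product gives

$$\hat M=\bar G-M+R,\qquad G=L+\frac Qn,\qquad R=\frac1{\pi n^2}\sum_{i\ne j}(A_i-\pi u)(B_j-\pi v). \tag{6}$$

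A product has mean zero if one of its factors is centered and independent of the rest. Hence $R$ has mean zero and is uncorrelated with every function of a single observation. For the same reason, its term $(i,j)$ is uncorrelated with all its terms other than $(i,j)$ and $(j,i)$. These two covariances are $\operatorname{Var}A\operatorname{Var}B$ and $\operatorname{Cov}(A,B)^2$, so

$$\mathbb E\|R\|^2=\frac{n-1}{n^3}\rho,\qquad \rho:=\sum\frac{uv(1-\pi u)(1-\pi v)+q^2}{P}. \tag{7}$$

By (6), $\tilde P-P$ is the sum of three orthogonal parts: the centered sample mean of $I+\alpha(G-I)$, the constant $\alpha(M-P+q/n)$, and $\alpha R$. Therefore

$$\mathcal L(\alpha)=\frac1n\big[I+\alpha(G-I),\,I+\alpha(G-I)\big]+\alpha^2\Big\|M-P+\frac qn\Big\|^2+\alpha^2\frac{n-1}{n^3}\rho. \tag{8}$$

Since $\|M-P\|^2=D$, this has the form (2), with constant term $[I,I]/n$ and

$$C=[I,I]-[I,L]+a_n,\qquad V=[L,L-I]+2\langle M-P,q\rangle+b_n, \tag{9}$$

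$$a_n=-\frac{[I,Q]}n,\qquad b_n=\frac{[Q,2L-I]+\|q\|^2+\rho}{n}+\frac{[Q,Q]-\rho}{n^2}. \tag{10}$$

The numerators in (10) do not depend on $n$, so $a_n,b_n=O(1/n)$.

**Step 2: Evaluate four sums.** For probability distributions, $\chi^2(\mu,\nu)=\sum_z(\nu^2/\mu-\nu)$. Since $P_{X_1|X_2Y}=P/(\pi v)$ and $P_{X_2|X_1Y}=P/(\pi u)$, Definition 1 becomes

$$D=\sum\frac{M^2}P-1,\qquad S=\sum(u+v)\Big(\frac MP-1\Big).$$

As $A$ and $B$ are indicators, $\mathbb E[IL]=(u+v)P$ and $\mathbb E[L^2]=(u+v)M+2uvP$. For each label, both $uv$ and $P/\pi$ sum to one over $(x_1,x_2)$. Thus

$$\begin{aligned}
[I,I]&=\sum(1-P)=rsm-1,\\
[I,L]&=\sum(u+v-2M)=m(r+s)-2,\\
[L,L-I]&=\sum\Big((u+v)\Big(\frac MP-1\Big)+2uv-\frac{4M^2}P+2M\Big)=S+2m-2-4D,\\
\langle M-P,q\rangle&=\sum\Big(uv-\frac P\pi-\frac{M^2}P+M\Big)=-D.
\end{aligned}$$

Inserting these values in (9) proves (2)–(4).

**Step 3: Minimize.** By (1), the coefficient of $\alpha^2$ is $\mathbb E\|\hat M-\hat P\|^2$. If it is zero, then $\hat M=\hat P$ almost surely and the loss is constant. Otherwise the loss is a strictly convex parabola with vertex $\alpha_0$, and its minimizer on $[0,1]$ is the point nearest to $\alpha_0$.

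Now let $r,s\ge2$. By (3), $C>0$ for large $n$, so it remains to show that $nD+V\ge0$ for large $n$. This follows from (4) if $D>0$ or $m\ge2$.

If $D=0$ and $m=1$, then $A$ and $B$ are independent, so $S=0$, $q=0$, $[Q,L]=0$ and $[Q,Q]=\rho$. Also $I=L+Q-M$, so $[Q,I]=\rho$. Then (10) gives $b_n=0$, and $V=0$ for every $n$. ∎

## Appendix B: Expanded Remainders

The proof does not require evaluating the brackets in (10), but we record their values. Let $H_k=\sum_yP_Y(y)^{-k}$. By Step 2,

$$\Lambda:=[L,L]=S+m(r+s+2)-4-4D.$$

Weighting the first two summands of Step 2 by powers of $1/\pi$ gives

$$[I,I/\pi]=rsH_1-m,\qquad [L,I/\pi]=(r+s)H_1-2m,\qquad [I/\pi,I/\pi]=rsH_2-H_1.$$

Since $Q=I/\pi-L+M$ and $q=P/\pi-M$, bilinearity yields

$$\begin{aligned}
[I,Q]&=rsH_1-m(r+s+1)+2,\\
[L,Q]&=(r+s)H_1-2m-\Lambda,\\
[Q,Q]&=rsH_2-(2r+2s+1)H_1+4m+\Lambda,\\
\|q\|^2&=H_1-2m+1+D.
\end{aligned}$$

In the example of Section 3.2 these values are $8$, $4$, $12$ and $1$. They give $a_1=-8$ and $b_1=13$, hence $C=-7$ and $V=15$, as found there directly.
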